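# Optimal Random Maximization of Feedforward Neural Networks in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately the global maximum of a feedforward neural network can be computed from $n$ evaluations when the input dimension $d$ is large. The depth and the widths are arbitrary, and only a Frobenius-type norm $R$ is bounded. While $n$ is subexponential in $d$, no method that samples inside the domain has a vanishing worst-case error. We show that accepting a bias removes this obstruction. On the unit ball, the largest output at $n$ independent $N(0,I/(2\ln n))$ inputs has mean-square error at most $(1+o(1))R^2/(2\ln n)$ in every dimension. For subexponential $n$ this is minimax among all adaptive methods, constant included. The same minimax error holds on the cube and with noisy evaluations. For $R=1$ and any domain in the ball, a feasible $\epsilon$-maximizer can be found from $d\epsilon^{-8}+\exp((2+o(1))\epsilon^{-2})$ noisy evaluations. Both the linear dependence on $d$ and the constant 2 are optimal. For a first layer $W$ with a given spectrum, the exponent is governed by $\ln\det(I+W^\top W/\epsilon^2)$.

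**Keywords:** Global optimization; neural network; sample maximum; minimax risk; curse of dimensionality.

**MSC codes:** 90C26, 65C05, 68T07, 62C20, 60G15.

## 1 Introduction

Neural networks routinely stand in for conditional expectations that are expensive to simulate. In stochastic control, such a function must then be maximized over a set $D\subset\mathbb R^d$ of admissible actions. Forward evaluations are cheap and parallel, so it is natural to evaluate the network at $n$ random inputs and keep the largest output.

Li and Abbas-Turki (2023) analyzed this method for Leaky ReLU networks and uniform inputs on a polytope. They obtained the mean-square error $O(n^{-2/\alpha})$, where $\alpha$ can be as large as $d$. They also observed numerically that perturbing the coefficients, at the price of a bias, may accelerate the convergence. Their work raises two questions. Can a bias remove the curse of dimensionality? How much does a plain sample maximum lose against the best possible algorithm?

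Earlier results are discouraging. Sampling and local search for networks are studied in Perakis and Tsiourvas (2022) and Tong et al. (2024), without dimension-free worst-case guarantees. A single neuron can hide its maximum from subexponentially many evaluations inside the domain (cf. Mayer et al. (2015); Dong et al. (2021)). Berner et al. (2023) prove exponential lower bounds for recovering norm-bounded networks uniformly from such evaluations. Random embeddings (Wang et al. (2016); Cartis et al. (2023)) are analyzed for objectives that depend on a few linear forms only. Subspace learning (Fornasier et al. (2012); Djolonga et al. (2013)) requires in addition smoothness and a well-conditioned gradient covariance.

We answer both questions without any assumption of rank, smoothness or conditioning. We only bound a norm that is dominated by the product of Frobenius norms used in size-independent learning theory (cf. Golowich et al. (2018)). The method samples from a Gaussian law that lives far *outside* the domain. A typical input has length $\sqrt{d/(2\ln n)}$, yet the first layer maps the cloud of inputs close to the image of the unit ball. The sample maximum then converges at a dimension-free rate, and no adaptive method improves even its leading constant. We next treat arbitrary domains and noisy evaluations. There the dimension enters the cost only through an additive linear term, and we find the exact exponent of the other term.

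Several tools come from earlier work. Goodman (1988) showed that a normalized Gaussian sample approaches the Cameron–Martin ball, and Theorem 3.1 is a uniform, non-asymptotic version of this phenomenon. Its complexity parameter is akin to the Gaussian width of the gradient set in Eldan (2018). Gaussian smoothing is standard in derivative-free optimization (Nesterov and Spokoiny (2017)). Measuring smoothed gradients by correlated evaluations, and collecting them greedily, is an idea of De et al. (2019), whose guarantees hold on Gaussian average. The truncation of importance weights follows Chatterjee and Diaconis (2018). To our knowledge, the exact minimax error, the additive cost of a uniform guarantee, and the spectral bounds are new.

Section 2 formulates the problem and states the main theorems. Section 3 gives the non-asymptotic results behind them. Section 4 works out a canonical example. The proofs are in Sections 5 and 6.

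## 2 Random Maximization from Outside the Domain

Section 2.1 defines the objectives and the admissible methods. Section 2.2 describes the best performance that these methods can achieve.

### 2.1 Formulation of the problem

We write $|\cdot|$ for the Euclidean norm, $B$ for the unit ball of $\mathbb R^d$, and $Q=Q_d=[-d^{-1/2},d^{-1/2}]^d$ for the inscribed cube. The vectors $\xi,\xi_1,\xi_2,\dots$ are independent standard Gaussians. The letter $C$ denotes absolute constants. After a translation and a dilation, the domain is a nonempty compact set $D\subset B$. For an objective $g:\mathbb R^d\to\mathbb R$, the target is
$$y^*=\max_{z\in D}g(z).$$

**Definition 2.1** *Given a matrix $W$, the function $g$ is $W$-Lipschitz if*
$$|g(x)-g(x')|\le |W(x-x')|\quad\text{for all }x,x'\in\mathbb R^d.\tag{2.1}$$
*We denote by $R(g)$ the smallest Frobenius norm $\|W\|_F$ for which* (2.1) *holds.*

**Property 2.1** *Let $G$ be a feedforward network with weight matrices $W_1,\dots,W_\ell$, arbitrary biases, and 1-Lipschitz activation functions. Then*
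$$R(G)\le\|W_1\|_F\prod_{j=2}^{\ell}\|W_j\|_{\rm op}\le\prod_{j=1}^{\ell}\|W_j\|_F.$$

Rescaling a domain of radius $\rho$ to radius one multiplies $R$ by $\rho$. For instance, Example 2.2 of Li and Abbas-Turki (2023) contains the network $a(z_1+\dots+z_d)$ on $[0,1]^d$, which has the worst exponent $\alpha=d$. For a Leaky ReLU $a$ with largest slope $a_+=1$, its rescaled norm is $d/2$ and its maximum is $d$. An error proportional to $R$ is then a dimension-free relative error.

A *method with $n$ evaluations* chooses at most $n$ points of $\mathbb R^d$, adaptively and possibly at random. It returns an estimate $\hat y$, a point $\hat z\in D$, or a function $\hat g$. It does not know $W$. We consider two kinds of evaluation.

– An *exact* evaluation at $x$ returns $g(x)$.

– A *noisy* evaluation returns $\phi(\mathcal X,x)$ for a fresh copy of a random variable $\mathcal X$. Here $\mathbb E[\phi(\mathcal X,x)]=g(x)$ and $\mathrm{Var}(\phi(\mathcal X,x))\le1$ for all $x$. Guarantees must hold for every such $\phi$.

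The first kind describes the maximization of a fitted network. The second describes the original problem $\sup_z\mathbb E[\phi(\mathcal X,z)]$, provided that the simulator also accepts inadmissible controls.

Some of our lower bounds allow any *local information*. This means any answer at $x$ that is the same for functions coinciding near $x$, such as derivatives of all orders. Leaky ReLU always means $a(t)=a_+\max\{t,0\}+a_-\min\{t,0\}$ with fixed $a_+>a_-\ge0$.

### 2.2 Optimal performance of randomization

For $n\ge2$, set
$$\sigma_n=\frac1{\sqrt{2\ln n}},\qquad Y_{(n)}=\max_{i=1,\dots,n}g(\sigma_n\xi_i).\tag{2.2}$$

**Theorem 2.1** *Let $D=B$ or $D=Q$, and let the evaluations be exact or noisy. Let $\mathcal M(n,d)$ be the infimum of $\sup_{R(g)\le1}\mathbb E(\hat y-y^*)^2$ over all methods with $n$ evaluations. The following holds as $n\to\infty$.*

(i) *We have*
$$\sup_{d\ge1}\mathcal M(n,d)\le\frac{1+o(1)}{2\ln n}.$$
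*For $D=B$ and exact evaluations, the sample maximum* (2.2) *attains this bound.*

(ii) *If $d/\ln n\to\infty$, then*
$$\mathcal M(n,d)=\frac{1+o(1)}{2\ln n}.$$
*The lower bound already holds for Leaky ReLU networks with two hidden layers, and for methods with any local information.*

(iii) *If $d/\ln n\to\infty$ and all evaluations must lie in $D$, the minimax mean-square error tends to $1/4$. This is the worst-case error of the trivial estimate $g(0)+1/2$.*

**Remark 2.1** For a network $G$, the function $G^{(i)}(z)=G(z+\sigma_n\xi_i)$ is the same network with its first-layer biases perturbed by $\sigma_nW_1\xi_i$. It satisfies $\mathbb E\sup_z|G^{(i)}(z)-G(z)|^2\le\sigma_n^2R(G)^2$, and $Y_{(n)}=\max_iG^{(i)}(0)$. Thus (2.2) is a case of the maximization over perturbed networks proposed in Section 4.2 of Li and Abbas-Turki (2023). With this perturbation, their proposal is asymptotically minimax.

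In high dimension the input attaining (2.2) is typically infeasible. The next theorem produces a feasible point, under arbitrary constraints.

**Theorem 2.2** *Let $n_D(\epsilon)$ be the least number of noisy evaluations with which some method returns $\hat z\in D$ such that $\mathbb P(g(\hat z)\ge y^*-\epsilon)\ge1/2$ whenever $R(g)\le1$. As $\epsilon\to0$, uniformly in $d$ and in $D\subset B$,*
$$n_D(\epsilon)\le d\,\epsilon^{-8}+\exp\left(\frac{2+o(1)}{\epsilon^2}\right).\tag{2.3}$$
*If $D$ contains the vertices of $Q$ and $d\epsilon^2\to\infty$, then even with exact evaluations,*
$$n_D(\epsilon)\ge\max\left\{\frac d4,\ \exp\left(\frac{2-o(1)}{\epsilon^2}\right)\right\}.\tag{2.4}$$

We have not optimized the power $\epsilon^{-8}$. The exponential term is caused by first layers with many small singular values. To account for the spectrum, define
$$K_\epsilon(W)=\ln\det\left(I+W^\top W/\epsilon^2\right).$$

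**Theorem 2.3** *Let $0<\epsilon\le1/2$.*

(i) *For each $K\ge1$ there is a method with at most $C(d\epsilon^{-7}+\epsilon^{-16}e^{3K})$ noisy evaluations with the following property. If $g$ is $W$-Lipschitz, $\|W\|_F\le1$ and $K_\epsilon(W)\le K$, then $\sup_B|\hat g-g|\le15\epsilon$ with probability at least $1-\epsilon$.*

(ii) *Fix any $W$ with $\epsilon\le\|W\|_{\rm op}$ and $\|W\|_F\le1$. Suppose that a method estimates $\max_BG$ within $\epsilon/3$, with probability at least $3/4$, for every Leaky ReLU network $G$ with two hidden layers that is $WO$-Lipschitz for some orthogonal matrix $O$. Then it needs at least $\frac\epsilon2e^{K_\epsilon(W)/2}$ evaluations, even with any local information.*

Apart from the linear term in $d$, fixed powers of $\epsilon$, and a constant factor in the accuracy, the cost is therefore $e^{\Theta(K_\epsilon(W))}$. If the first layer has $k$ neurons, then $K_\epsilon(W)\le k\ln(1+\epsilon^{-2})$. The cost is then polynomial in $1/\epsilon$, with an exponent that does not involve $d$.

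**Remark 2.2** If the weights are known, Sudakov's inequality gives an $\epsilon$-net of $WD$ with $e^{C/\epsilon^2}$ points. Theorem 2.2 reaches this order without the weights. In terms of running time, the order is unlikely to be improvable even with them.

Indeed, for a graph with $d$ vertices and degrees at most $\Delta$, consider the network $G(z)=(\Delta d)^{-1}\sum_{i\sim j}|z_i-z_j|$. It is $(I/\sqrt d)$-Lipschitz, so $R(G)\le1$. Its maximum on $Q$ is $2/(\Delta d^{3/2})$ times the maximum cut. A running time of $\mathrm{poly}(d)\,e^{o(1/\epsilon^2)}$ would thus approximate the maximum cut within $\beta d$ in time $e^{o(d)}$, for all fixed $\beta>0$ and $\Delta$. This is ruled out by the gap exponential time hypothesis (Dinur (2016); Manurangsi and Raghavendra (2017)).

## 3 Non-asymptotic theorems

### 3.1 Mean-square error of the sample maximum

**Assumption 3.1** *There are a seminorm $\|\cdot\|$ on $\mathbb R^d$ and a number $R>0$ such that $\mathbb E\|\xi\|\le R$ and*
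$$|g(x)-g(x')|\le\|x-x'\|\le R|x-x'|\quad\text{for all }x,x'.$$

A nonconstant $W$-Lipschitz function satisfies this assumption with $\|x\|=|Wx|$ and $R=\|W\|_F$.

**Theorem 3.1** *Let $D=B$. Under Assumption 3.1, for all $d\ge1$, $n\ge2$ and $u\ge0$,*
$$\mathbb P\left(|Y_{(n)}-y^*|>R\sigma_n(1+u)\right)\le2e^{-u/(2\sigma_n)},\tag{3.1}$$
$$\mathbb E(Y_{(n)}-y^*)^2\le\frac{R^2}{2\ln n}(1+4\sigma_n)^2.\tag{3.2}$$

In particular, $Y_{(n)}\pm R\sigma_n\big(1+2\sigma_n\ln\frac2{1-\lambda}\big)$ is a confidence interval of level $\lambda$ for every sample size and every dimension.

For the cube, we keep a few random coordinates and inflate them. Let $I_1,\dots,I_r$ be independent and uniform on $\{1,\dots,d\}$. With $e_1,\dots,e_d$ the canonical basis, define
$$S:\mathbb R^r\to\mathbb R^d,\qquad St=\sqrt{d/r}\,\sum_{j=1}^rt_je_{I_j}.$$

**Proposition 3.1** *Let $D=Q$ and $H=|\max_{Q_r}g\circ S-y^*|$. Then*
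$$\mathbb E[H]\le4R(g)/\sqrt r,\qquad\mathbb E[R(g\circ S)^2]\le R(g)^2.$$
*The maximum of $g\circ S$ over the $n=2^r$ vertices of $Q_r$ estimates $y^*$ with mean absolute error at most $5R(g)/\sqrt{\log_2n}$.*

### 3.2 Uniform approximation from noisy evaluations

In this subsection $g$ is $W$-Lipschitz with $\|W\|_F=R(g)\le1$, and $0<\eta\le1/2$. For $\tau>0$, the function $g_\tau(x)=\mathbb E[g(x+\tau\xi)]$ is smooth and $W$-Lipschitz. Hence
$$|g_\tau-g|\le\tau R(g),\qquad|\nabla g_\tau(x)\cdot h|\le|Wh|\le|h|.\tag{3.3}$$

Estimating a gradient costs a number of evaluations proportional to $d$. Testing whether it points in a new direction has a dimension-free cost. We shall run the test at exponentially many points and estimate only a few gradients.

The test multiplies two evaluations with independent noises, like the twin method recalled in Li and Abbas-Turki (2023). Fix a point $x$ and an orthogonal projection $P$. Let $\xi$ and $\xi'$ be jointly Gaussian standard vectors with $\mathbb E[\xi\xi'^\top]=\eta P$. With four independent copies of $\mathcal X$, set
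$$F=\frac{\phi(\mathcal X_1,x+\eta\xi)-\phi(\mathcal X_2,x-\eta\xi)}{2\eta},\qquad F'=\frac{\phi(\mathcal X_3,x+\eta\xi')-\phi(\mathcal X_4,x-\eta\xi')}{2\eta}.$$

**Property 3.1** (i) $\mathbb E[\xi F]=\nabla g_\eta(x)$ *and* $\mathbb E|\xi F|^2\le4d\eta^{-2}$.

(ii) $0\le\mathbb E[FF'/\eta]-|P\nabla g_\eta(x)|^2\le\eta^2$ *and* $\mathbb E(FF'/\eta)^2\le5\eta^{-6}$.

Let $\Pi_V$ denote the orthogonal projection onto a subspace $V$. Fix a law $\mu$ on $\mathbb R^d$ and a number $p\in(0,\eta]$. Put $\delta=\eta^3/12$ and $M=\lceil p^{-1}\ln(1/\delta)\rceil$. Starting from $V=\{0\}$, repeat the following round, in which $P=I-\Pi_V$.

(i) Draw $M$ independent points from $\mu$. At each point $x$, estimate $|P\nabla g_\eta(x)|^2$ within $2\eta^2$, with failure probability at most $\delta/M$.

(ii) If no estimate exceeds $11\eta^2$, stop and return $V$.

(iii) Otherwise take the first point $x$ whose estimate exceeds $11\eta^2$. Compute $\hat u$ within distance $\eta$ of $\nabla g_\eta(x)$, with failure probability at most $\delta$. Add the vector $P\hat u$ to $V$.

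The procedure also stops and returns $V$ if $P\hat u=0$, or if the addition would make $\dim V$ exceed $\eta^{-2}$.

**Proposition 3.2** *The procedure uses at most $C(d\eta^{-7}+\eta^{-13}p^{-1}\ln(1/p))$ noisy evaluations, and $\dim V\le\eta^{-2}$. Let $Z$ be any Gaussian vector such that, for all Borel sets $E$,*
$$\mu(E)\le p\ \Longrightarrow\ \sup_{z\in B}\mathbb P(z+Z\in E)\le\eta.\tag{3.4}$$
*Write $g_Z(z)=\mathbb E[g(z+Z)]$. Then, with probability at least $1-\eta/2$,*
$$\sup_{z\in B}|g_Z(z)-g_Z(\Pi_Vz)|\le7\eta.\tag{3.5}$$

The procedure does not use $Z$, so the law of $Z$ may depend on the unknown $W$. An isotropic $Z$ gives the sharp constant.

**Theorem 3.2** *Let $\eta\le\sigma\le1$ and*
$$\Lambda=\exp\left(\frac1{2\sigma^2}+\frac{2\sqrt{\ln(1/\eta)}}{\sigma}\right).$$
*There is a method with at most $C(d\eta^{-7}+\eta^{-16}\Lambda)$ noisy evaluations that returns a function $\hat g$ with finitely many values and has the following property. Whenever $R(g)\le1$, with probability at least $1-\eta$,*
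$$\sup_{z\in B}|\hat g(z)-g(z)|\le\sigma R(g)+10\eta.$$

### 3.3 Lower bounds

**Theorem 3.3** *Let $n\ge2$, and let $D\subset B$ contain the vertices of $Q$. Consider a method with $n$ evaluations and any local information, which returns $\hat y$ and $\hat z\in D$.*

(i) *Let $b=\sigma_n-5\sigma_n^2-d^{-1/2}$. Among the Leaky ReLU networks $G$ with two hidden layers and $R(G)\le1$, there is one for which*
$$\left(\mathbb E(\hat y-y^*)^2\right)^{1/2}\ge b-\sigma_n^2,$$
*and one for which $\mathbb P(y^*-G(\hat z)\ge2b)>1/2$.*

(ii) *Suppose that all evaluated points have length at most $\rho$. Then there is a Leaky ReLU network $G$ with one hidden layer and $R(G)\le1$ for which*
$$\left(\mathbb E(\hat y-y^*)^2\right)^{1/2}\ge\frac{1-\sigma_n}2\left(1-\frac{\rho(1+\sqrt{2\ln n})}{\sqrt d}\right).$$

By (ii), a method with vanishing worst-case error must evaluate at distance at least $(1-o(1))\sigma_n\sqrt d$ from the origin. This is exactly the typical length of the inputs in (2.2).

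## 4 Numerical Illustration

Take $D=B$ and $G(z)=a\big((z_1+\dots+z_d)/\sqrt d\big)$, where $a$ is a Leaky ReLU with $a_+=1$. Then $y^*=R(G)=1$.

For uniform inputs on $B$, the argument of $a$ is sub-Gaussian with variance proxy $1/d$. The expected shortfall of the sample maximum is therefore at least $1-\sqrt{2\ln(n+1)/d}$. For the inputs (2.2), the median of $y^*-Y_{(n)}$ equals $1-\sigma_n\Phi^{-1}(2^{-1/n})$ in every dimension, where $\Phi$ is the standard normal distribution function. Table 1 evaluates these formulas; no simulation is involved.

| $n$ | uniform, $d=10^3$ | uniform, $d=10^5$ | Gaussian, any $d$ | bound $\sigma_n+4\sigma_n^2$ |
|---|---|---|---|---|
| $10^3$ | $\ge0.88$ | $\ge0.98$ | 0.14 | 0.56 |
| $10^6$ | $\ge0.83$ | $\ge0.98$ | 0.08 | 0.34 |
| $10^9$ | $\ge0.79$ | $\ge0.97$ | 0.06 | 0.26 |

Table 1: Shortfall of the sample maximum. The last column bounds the root mean-square error of (2.2) for every $g$ with $R(g)\le1$.

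The worst-case bound decreases slowly. By Theorem 2.1, every method shares this slow decay in high dimension.

## 5 Appendix: Proofs in section 2

Both appendices use the following known facts. Here $\gamma$ is the law of $\xi$.

**(F1)** If $A$ is closed and $\gamma(A)\ge1/2$, then $\gamma(A+tB)\ge\Phi(t)\ge1-\frac12e^{-t^2/2}$ for $t\ge0$. This is Gaussian isoperimetry (Borell (1975)).

**(F2)** If $f$ is convex and $\gamma$-integrable, then $\mathbb P(f(\xi)\le\mathbb Ef(\xi))\ge1/2$ (Kwapień (1994)).

**(F3)** If $A=-A$, then $\gamma(A+h)=e^{-|h|^2/2}\int_A\cosh(h\cdot x)\,d\gamma(x)\ge e^{-|h|^2/2}\gamma(A)$.

**(F4)** Let $X$ be a Euclidean random vector with $\mathbb E|X-\mathbb EX|^2\le v$. From $C(1+v/\beta^2)\ln(2/\delta)$ independent copies, a median of means estimates $\mathbb EX$ within $\beta$ with probability at least $1-\delta$ (Nemirovsky and Yudin (1983)).

**(F5)** Consider the sets $\{f\le0\}$, where $f$ is a polynomial of degree at most two on $\mathbb R^k$. Their VC dimension is at most $(k+1)(k+2)/2$. Hence, for $q\le1/2$ and any law, $Cq^{-1}\big((k+1)^2\ln(1/q)+\ln(1/\delta)\big)$ independent points hit all such sets of probability at least $q$, except with probability $\delta$ (Blumer et al. (1989)).

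**Proof of Property 2.1.** We have $G(z)=h(W_1z)$, where $h$ has Lipschitz constant at most $c=\prod_{j\ge2}\|W_j\|_{\rm op}$. So $G$ is $cW_1$-Lipschitz. □

**Proof of Theorem 2.1.** (i) The claim on the sample maximum is (3.2). For the rest it suffices to treat noisy evaluations. Put $L=\ln n$. All estimates below are uniform in $d$ and $g$.

Since $0\in D$, we have $y^*\in[g(0),g(0)+1]$. Let $m_0$ be the average of $\lfloor n/2\rfloor$ evaluations at $0$. Given a preliminary estimate $\tilde y$, let $\hat y$ be its projection onto $[m_0,m_0+1]$. Then
$$|\hat y-y^*|\le\min\{|\tilde y-y^*|,1\}+|m_0-g(0)|.\tag{5.1}$$
The last term is $O(n^{-1/2})$ in $L^2$. It remains to make the first term at most $(1+o(1))\sigma_n$ in $L^2$, using at most $n/2$ evaluations.

*The ball.* Take the inputs (2.2) for the sample size $n'=\lfloor n/L^4\rfloor$. By (F4), $O(L^3)$ evaluations per input give all the values of $g$ within $1/L$, except with probability $1/n$. Let $\tilde y$ be the largest estimate. By (3.2), the first term of (5.1) has $L^2$ norm at most $\sigma_{n'}+O(1/L)=(1+o(1))\sigma_n$.

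*The cube.* Draw $S$ with $r=\lceil L^4\rceil$, and put $\tilde R=R(g\circ S)$. Run the method of Theorem 3.2 in dimension $r$ on $L^{-1}g\circ S$, with
$$\eta=L^{-2},\qquad1/\sigma=\sqrt{2L}-L^{1/4}.$$
Then $\ln\Lambda=L-\sqrt2L^{3/4}+O(\sqrt{L\ln L})$, so the cost is at most $n/2$ for large $n$. Set $\tilde y=L\max_{Q_r}\hat g$.

Proposition 3.1 gives $\mathbb E\tilde R^2\le1$, hence $\mathbb P(\tilde R>L)\le L^{-2}$. Outside an event of probability at most $2L^{-2}$, we therefore have
$$|\tilde y-y^*|\le\sigma\tilde R+10/L+H.$$
Moreover $\mathbb E\min\{H,1\}^2\le\mathbb EH\le4L^{-2}$. The first term of (5.1) thus has $L^2$ norm at most $\sigma+O(1/L)=(1+o(1))\sigma_n$.

(ii) In this regime $d^{-1/2}=o(\sigma_n)$. Combine (i) with Theorem 3.3 (i).

(iii) The lower bound is Theorem 3.3 (ii) with $\rho=1$. The estimate $m_0+1/2$ gives the upper bound. □

**Proof of Theorem 2.2.** Apply Theorem 3.2 with $\eta=\epsilon/\ln(1/\epsilon)$ and $\sigma=\epsilon/2-10\eta$. With probability at least $1-\eta$ we have $\sup_B|\hat g-g|\le\epsilon/2$. On that event, any maximizer $\hat z$ of $\hat g$ on $D$ satisfies $g(\hat z)\ge y^*-\epsilon$. Since $\ln\Lambda=(2+o(1))\epsilon^{-2}$ and $C\eta^{-7}\le\epsilon^{-8}$ for small $\epsilon$, we obtain (2.3).

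Fix $\kappa\in(0,1)$ and let $n=\lfloor\exp((2-\kappa)\epsilon^{-2})\rfloor$. Because $d\epsilon^2\to\infty$, the number $b$ of Theorem 3.3 (i) satisfies
$$2b/\epsilon\to\sqrt{2/(2-\kappa)}>1.$$
Hence $n_D(\epsilon)>n$ eventually. This is the exponential part of (2.4).

For the linear part, take $g(x)=\theta\cdot x$ with $\theta$ uniform on the unit sphere, and a method with $n<d/4$ exact evaluations. Orthonormalize the evaluated points and then $\hat z$, inserting an arbitrary new direction whenever a point lies in the previous span. Given the past, the component of $\theta$ orthogonal to that span is rotation invariant. So the resulting $n+1$ coordinates of $\theta$ have the law of $n+1$ fixed coordinates, and
$$\mathbb E(\theta\cdot\hat z)^2\le(n+1)/d.$$
On the other hand, $y^*\ge\|\theta\|_1/\sqrt d$, which tends to $\sqrt{2/\pi}$ in probability. Success with probability $1/2$ would force $(n+1)/d\ge1/\pi-o(1)$. This contradicts $n<d/4$. □

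**Proof of Theorem 2.3.** (i) *Finding a subspace.* Apply Proposition 3.2 with
$$\eta=\epsilon,\qquad\mu=N(0,I/K),\qquad p=\epsilon^2e^{-2K}.$$
Its cost is at most $C(d\epsilon^{-7}+\epsilon^{-16}e^{3K})$. Let $Z$ be centered Gaussian with covariance $K^{-1}(I+W^\top W/\epsilon^2)^{-1}$.

The density of $Z$ with respect to $\mu$ is at most $e^{K/2}$. The density of $N(z,I/K)$ with respect to $\mu$ has second moment $e^{K|z|^2}$. By the Cauchy–Schwarz inequality, for $z\in B$,
$$\mathbb P(z+Z\in E)\le e^{K/2}\mu(E-z)\le e^K\sqrt{\mu(E)}.$$
So (3.4) holds.

Let $x_j$ be the eigenvalues of $W^\top W/\epsilon^2$. Since $x/(1+x)\le\ln(1+x)$,
$$\mathbb E|WZ|^2=\frac{\epsilon^2}K\sum_j\frac{x_j}{1+x_j}\le\epsilon^2.$$
Thus $|g_Z-g|\le\epsilon$. By (3.5), with probability at least $1-\epsilon/2$,
$$\sup_{z\in B}|g(z)-g(\Pi_Vz)|\le9\epsilon.\tag{5.2}$$

*Fitting on the subspace.* Let $\mathcal W$ be the set of matrices $W'$ acting on $V$ with $K_\epsilon(W')\le K$. It contains the restriction of $W$ to $V$, because $W\Pi_VW^\top\preceq WW^\top$.

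For $W',W''\in\mathcal W$, put $A=W'^\top W'+W''^\top W''$. The inequality $\det(I+A_1+A_2)\le\det(I+A_1)\det(I+A_2)$ for positive semidefinite matrices gives $\det(I+A/\epsilon^2)\le e^{2K}$. For $\zeta\sim N(0,I_V/K)$, it follows that
$$\mathbb E\exp\left(-\frac{K\zeta^\top A\zeta}{2\epsilon^2}\right)\ge e^{-K},\qquad\text{hence}\qquad\mathbb P(\zeta^\top A\zeta\le4\epsilon^2)\ge e^{-K}-e^{-2K}\ge\tfrac12e^{-K}.$$
By (F3), for each $v\in B\cap V$ the set
$$\{x\in V:(x-v)^\top A(x-v)\le4\epsilon^2\}\tag{5.3}$$
has probability at least $\frac12e^{-3K/2}$.

By (F5), $C\epsilon^{-4}Ke^{3K/2}$ copies of $\zeta$ hit all the sets (5.3), for all $v$, $W'$ and $W''$, except with probability $\epsilon/4$. By (F4), we can estimate $g$ at all these points within $\epsilon$, except with probability $\epsilon/4$, at a total cost of at most $C\epsilon^{-7}e^{3K}$.

Choose a function $h$ on $V$ that is $W'$-Lipschitz for some $W'\in\mathcal W$ and lies within $\epsilon$ of all the estimates. On the good event such a function exists, since $g|_V$ is one. Let $v\in B\cap V$, and take $W''=W|_V$ in (5.3). Some sample point $x$ then satisfies $|W'(x-v)|\le2\epsilon$ and $|W(x-v)|\le2\epsilon$. As $|h(x)-g(x)|\le2\epsilon$, we get $|h(v)-g(v)|\le6\epsilon$. By (5.2), the function $\hat g=h\circ\Pi_V$ has error at most $15\epsilon$ on $B$.

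(ii) We may assume $W=\mathrm{diag}(s_1,\dots,s_d)$ with $s_1=\|W\|_{\rm op}\in[\epsilon,1]$. Put $W_0=\mathrm{diag}(0,s_2,\dots,s_d)$. Choose $\kappa>0$ with $(1-\kappa)^{-d}\le\sqrt2$, and let $N$ be the norm (6.1) below. Define
$$G(x)=\tfrac1{\sqrt2}\big(\epsilon x_1-N(W_0x)-\epsilon/20\big)_+.$$
This is a $W$-Lipschitz network with two hidden layers, and $G(e_1)>2\epsilon/3$.

Let $O$ be a Haar orthogonal matrix. The origin is not in the support of $G\circ O$. For a fixed $x\ne0$, the direction of $Ox$ has the same law as that of $\xi$. So $x$ lies in the support with probability at most
$$\mathbb P\big(\epsilon\,e_1\cdot\xi\ge(1-\kappa)|W_0\xi|\big)\le\frac12\prod_{j\ge2}\left(1+\frac{(1-\kappa)^2s_j^2}{\epsilon^2}\right)^{-1/2}\le\frac{e^{-K_\epsilon(W)/2}}{\epsilon}.$$

Run the method with the same random seed on the zero function and on $G\circ O$. The event $|\hat y|\le\epsilon/3$ has probability at least $3/4$ in the first run and at most $1/4$ in the second. The two runs coincide unless a point of the first lies in the support of $G\circ O$. These points are independent of $O$. Hence $ne^{-K_\epsilon(W)/2}/\epsilon\ge1/2$. □

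## 6 Appendix: Proofs in section 3

### 6.1 Proofs in subsection 3.1

**Proof of Theorem 3.1.** Write $\sigma=\sigma_n$ and $t=1/\sigma$, so that $e^{t^2/2}=n$. The set $A=\{x:\|x\|\le R\}$ is closed and symmetric, and $\gamma(A)\ge1/2$ by (F2).

*Upper deviation.* Suppose that $\xi_i=x+x'$ with $x\in A$ and $|x'|\le t+u$. Then $\sigma x'$ is within distance $\sigma u$ of $B$, so $g(\sigma\xi_i)\le y^*+R\sigma(1+u)$. By (F1),
$$\mathbb P\big(Y_{(n)}>y^*+R\sigma(1+u)\big)\le\tfrac n2e^{-(t+u)^2/2}\le e^{-ut/2}.$$

*Lower deviation, $u\le t$.* Let $z^*$ be a maximizer and $h=(t-u)z^*$. If $\xi_i\in A+h$, then $g(\sigma\xi_i)\ge y^*-R\sigma(1+u)$. By (F3),
$$\gamma(A+h)\ge\tfrac12e^{-(t-u)^2/2}\ge\tfrac1{2n}e^{ut/2}.$$
The probability that all $n$ samples miss $A+h$ is at most $\exp(-\frac12e^{ut/2})\le e^{-ut/2}$. The last step uses $e^{-x/2}\le1/x$ for $x>0$.

*Lower deviation, $u=t+v$ with $v>0$.* If $\xi_i\in A+vB$, then
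$$g(\sigma\xi_i)\ge g(0)-R\sigma(1+v)\ge y^*-R\sigma(1+u).$$
By (F1), the probability that all samples miss $A+vB$ is at most
$$2^{-n}e^{-nv^2/2}\le2^{-n}n^{1/(4n)}e^{-vt/2}\le n^{-1}e^{-vt/2}=e^{-ut/2}.$$
Here we used $vt/2\le nv^2/2+t^2/(8n)$. This proves (3.1).

Finally, let $U=\big(|Y_{(n)}-y^*|/(R\sigma)-1\big)_+$. By (3.1), $\mathbb EU^2\le\int_0^\infty4ue^{-u/(2\sigma)}du=16\sigma^2$. Minkowski's inequality gives (3.2). □

**Proof of Proposition 3.1.** Let $g$ be $W$-Lipschitz with $\|W\|_F=R=R(g)$. The vectors $X_j=\sqrt d\,We_{I_j}$ are independent, with $\mathbb E|X_j|^2=R^2$. The function $g\circ S$ is $WS$-Lipschitz, and $\|WS\|_F^2=\frac1r\sum_j|X_j|^2$. This gives the bound on $R(g\circ S)$.

The convex sets $WSQ_r$ and $WQ$ have the support functions $\frac1r\sum_j|u\cdot X_j|$ and $\mathbb E|u\cdot X_1|$. By (2.1), $H$ is at most their Hausdorff distance, so
$$H\le\sup_{|u|\le1}\Big|\frac1r\sum_{j=1}^r|u\cdot X_j|-\mathbb E|u\cdot X_1|\Big|.$$
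Let $\varepsilon_j$ be independent random signs. Symmetrization and contraction (Lemma 6.3 and Theorem 4.12 of Ledoux and Talagrand (1991)) each cost a factor 2, and give
$$\mathbb EH\le4\,\mathbb E\Big|\frac1r\sum_j\varepsilon_jX_j\Big|\le4R/\sqrt r.$$

For $t\in Q_r$, let $T$ be a random vertex of $Q_r$ with independent coordinates and mean $t$. Given $S$, we have $\mathbb E|WS(T-t)|^2\le\|WS\|_F^2/r$. Restricting the maximum to the vertices therefore loses at most $\|WS\|_F/\sqrt r$, whose mean is at most $R/\sqrt r$. □

### 6.2 Proofs in subsection 3.2

**Proof of Property 3.1.** Let
$$f(\xi)=\mathbb E[F\mid\xi]=\frac{g(x+\eta\xi)-g(x-\eta\xi)}{2\eta}.$$
The function $f$ is odd, $|f(\xi)|\le|W\xi|$, and $\mathbb E[F^2\mid\xi]\le|W\xi|^2+1/(2\eta^2)$.

(i) Gaussian integration by parts gives $\mathbb E[\xi f(\xi)]=\nabla g_\eta(x)$. Also $\mathbb E|\xi F|^2\le d+2+d/(2\eta^2)\le4d\eta^{-2}$.

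(ii) Expand $f$ in orthonormal Hermite polynomials, in a basis that diagonalizes $P$, with coefficients $f_\alpha$. Since $F$ and $F'$ are independent given $(\xi,\xi')$,
$$\mathbb E[FF']=\mathbb E[f(\xi)f(\xi')]=\sum_\alpha\eta^{|\alpha|}f_\alpha^2.$$
The sum runs over the multi-indices supported on the range of $P$. Even degrees vanish because $f$ is odd. Degree one contributes $\eta|P\nabla g_\eta(x)|^2$. The remaining terms are nonnegative and total at most $\eta^3\mathbb Ef^2\le\eta^3$.

By the Cauchy–Schwarz inequality and $\mathbb E|W\xi|^4\le3$,
$$\mathbb E(FF')^2\le\mathbb E\big(|W\xi|^2+1/(2\eta^2)\big)^2\le5\eta^{-4}.\qquad\square$$

**Proof of Proposition 3.2.** *Cost.* There are at most $2\eta^{-2}$ rounds. By Property 3.1 and (F4), step (i) takes at most $CM\eta^{-10}\ln(2M/\delta)$ evaluations, and step (iii) takes at most $Cd\eta^{-4}\ln(2/\delta)$. The stated cost follows from $\ln(2/\delta)\le C/\eta$ and $\ln(2M/\delta)\le C\ln(1/p)$.

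*Failures.* Define
$$E_V=\{x:|(I-\Pi_V)\nabla g_\eta(x)|>4\eta\}.$$
Say that a round fails if one of its estimates misses its accuracy, or if $\mu(E_V)>p$ but none of its $M$ points lies in $E_V$. Given the past, this has probability at most $2\delta+(1-p)^M\le3\delta$. So no round fails with probability at least $1-6\eta^{-2}\delta=1-\eta/2$. We work on this event.

*Termination.* In step (iii), the gradient $u=\nabla g_\eta(x)$ satisfies $|Pu|\ge3\eta$, so $|P\hat u|\ge2\eta$. By (3.3), the unit vector $w=P\hat u/|P\hat u|$ satisfies
$$|Ww|\ge u\cdot w\ge\hat u\cdot w-\eta=|P\hat u|-\eta\ge\eta.$$
The successive vectors $w$ are orthonormal, and hence $\sum|Ww|^2\le\|W\|_F^2\le1$. There are thus at most $\eta^{-2}$ of them, and the procedure must stop in step (ii). A point of $E_V$ would have had an estimate above $14\eta^2$. So the last round drew no such point, and therefore $\mu(E_V)\le p$.

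*The uniform bound.* Put $\bar g(z)=\mathbb E[g_\eta(z+Z)]$. By (3.3) and (3.4), for every $z\in B$,
$$|(I-\Pi_V)\nabla\bar g(z)|\le4\eta+\mathbb P(z+Z\in E_V)\le5\eta.$$
The segment from $\Pi_Vz$ to $z$ lies in $B$, is orthogonal to $V$, and has length at most one. Hence $|\bar g(z)-\bar g(\Pi_Vz)|\le5\eta$. Since $|\bar g-g_Z|\le\eta$, we obtain (3.5). □

**Proof of Theorem 3.2.** Take $\mu=N(0,\sigma^2I)$, $Z=\sigma\xi$ and $p=\eta/(2\Lambda)$. The density of $z+Z$ with respect to $\mu$ is
$$\psi_z(x)=\exp\left(\frac{z\cdot x}{\sigma^2}-\frac{|z|^2}{2\sigma^2}\right).$$
We have $\ln\psi_z(z+Z)=|z|^2/(2\sigma^2)+z\cdot\xi/\sigma$. So for $z\in B$,
$$\mathbb P(\psi_z(z+Z)>\Lambda)\le\mathbb P\big(z\cdot\xi>2\sqrt{\ln(1/\eta)}\big)\le\eta^2/2.$$
Hence $\mathbb P(z+Z\in E)\le\Lambda\mu(E)+\eta^2/2$, which gives (3.4). Proposition 3.2 yields a subspace $V$ such that, with probability at least $1-\eta/2$,
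$$\sup_{z\in B}|g_\sigma(z)-g_\sigma(\Pi_Vz)|\le7\eta.$$
Since $\eta\le\sigma$, we have $\ln(1/p)\le C\eta^{-2}$. The cost so far is at most $C(d\eta^{-7}+\eta^{-16}\Lambda)$.

Next take an $\eta$-net $\mathcal N$ of $B\cap V$ with at most $(3/\eta)^{\eta^{-2}}$ points. The net is too large to be evaluated point by point, so we use one common sample. Let $\zeta\sim\mu$, and let $\phi_0$ and $\phi_\zeta$ be noisy evaluations at $0$ and at $\zeta$. For $v\in\mathcal N$, put
$$T_v=\phi_0+(\phi_\zeta-\phi_0)\,\psi_v(\zeta)\,\mathbf 1\{\psi_v(\zeta)\le\Lambda\}.$$
Note that $\mathbb E(g(v+Z)-g(0))^2\le|Wv|^2+\sigma^2\le2$. A change of measure and the Cauchy–Schwarz inequality give
$$|\mathbb ET_v-g_\sigma(v)|=\big|\mathbb E\big[(g(v+Z)-g(0))\mathbf 1\{\psi_v(v+Z)>\Lambda\}\big]\big|\le\eta.$$
The same change of measure gives $\mathbb E(T_v-\phi_0)^2\le4\Lambda$, so $\mathrm{Var}(T_v)\le10\Lambda$.

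Apply (F4) to each $T_v$, with the same copies of $(\zeta,\phi_0,\phi_\zeta)$, and take a union bound over $\mathcal N$. Then $C\Lambda\eta^{-5}$ evaluations estimate all the values $g_\sigma(v)$ within $2\eta$, except with probability $\eta/2$.

Define $\hat g(z)$ as the estimate at a point of $\mathcal N$ nearest to $\Pi_Vz$. Then $|\hat g-g_\sigma|\le2\eta+\eta+7\eta$ on $B$, and (3.3) completes the proof. □

### 6.3 Proofs in subsection 3.3

The Euclidean norm is a multiple of the spherical average of $|u\cdot x|$ over $u$. Taking Riemann sums, for every $\kappa\in(0,1)$ we find finitely many vectors $u_j$ such that
$$N(x):=\sum_j|u_j\cdot x|\quad\text{satisfies}\quad(1-\kappa)|x|\le N(x)\le|x|.\tag{6.1}$$
For a Leaky ReLU $a$, the functions $t$, $|t|$ and $t_+$ are linear combinations of $a(t)$ and $a(-t)$. So $N$ is a network with one hidden layer. Being a norm bounded by $|\cdot|$, it is 1-Lipschitz.

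**Proof of Theorem 3.3.** Write $\sigma=\sigma_n$ and $t=1/\sigma$. Let $\theta$ be a uniform vertex of $Q$. By Hoeffding's inequality, every fixed $x\ne0$ satisfies
$$\mathbb P\big(\theta\cdot x\ge(t+1)|x|/\sqrt d\big)\le e^{-(t+1)^2/2}\le\frac{e^{-t}}{n+1}.\tag{6.2}$$

(i) We may assume $b>0$. Let $s=1/(t+2)$, take $\kappa=s$ in (6.1), and define
$$G_0(x)=N(x)/\sqrt d,\qquad G_\theta(x)=G_0(x)+2\big(s\,\theta\cdot x-s^2-G_0(x)\big)_+.$$
Both are networks with two hidden layers. We also have $G_\theta=\max\{G_0,\ 2s\,\theta\cdot x-2s^2-G_0\}$. So the increments of $G_0$ and $G_\theta$ along a vector $h$ are at most
$$2s|\theta\cdot h|+\frac{|h|}{\sqrt d}\le\Big((1+2s)\Big(2s(\theta\cdot h)^2+\frac{|h|^2}d\Big)\Big)^{1/2}.$$
The quadratic form on the right has trace $(1+2s)^2$. Therefore $\bar G_0=G_0/(1+2s)$ and $\bar G_\theta=G_\theta/(1+2s)$ have $R\le1$.

Let $y_0$ and $y_\theta$ be their maxima on $D$. We have $G_0\le d^{-1/2}$ on $D$, and $G_\theta(\theta)\ge2s-2s^2-d^{-1/2}$. Hence
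$$\frac{y_\theta-y_0}2\ge\frac{s-s^2}{1+2s}-d^{-1/2}=\frac{t+1}{(t+2)(t+4)}-d^{-1/2}\ge b.$$

The two networks agree outside the closed set
$$\Gamma_\theta=\{x:s\,\theta\cdot x\ge G_0(x)+s^2\}.$$
Each $x\in\Gamma_\theta$ is nonzero and satisfies $\theta\cdot x\ge(t+1)|x|/\sqrt d$, because $(1-s)/s=t+1$.

Run the method on $\bar G_0$. Its evaluated points and its output $\hat z$ are independent of $\theta$. By (6.2), with probability at least $1-e^{-t}$ none of them lies in $\Gamma_\theta$. On this event, the run on $\bar G_\theta$ with the same random seed is identical, and so
$$(\hat y-y_0)^2+(\hat y-y_\theta)^2\ge2b^2,\qquad y_\theta-\bar G_\theta(\hat z)\ge2b.$$
Averaging the first inequality shows that $\bar G_0$ or some $\bar G_\theta$ has mean-square error at least $(1-e^{-t})b^2$. Since $e^{-t}\le\sigma$ and $b\le\sigma$, its square root is at least $b-\sigma^2$. Averaging over $\theta$ in the second inequality gives the claim on $\hat z$, because $e^{-t}<1/2$.

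(ii) Let $s=\rho(t+1)/\sqrt d$; we may assume $s<1$. Compare the zero function with $(\theta\cdot x-s)_+$, which has $R\le1$ and maximum $1-s$ on $D$. By (6.2), with probability at least $1-e^{-t}$ no point evaluated on the zero function satisfies $\theta\cdot x\ge s$. The same coupling gives a root mean-square error of at least $(1-\sigma)(1-s)/2$. □
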